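\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{{\rm E}}

\begin{document}

\title{\textbf{Nonlinear memory threshold and optimal delay length of parallel time-delay reservoirs in the execution of analytic tasks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how long the delay lines of a parallel time-delay reservoir computer have to be. We consider the full nonlinear discrete-time dynamics with a fixed small input gain around a stable equilibrium, linear readouts, and tasks that are analytic functions of a bounded $n$-dimensional signal. First, we show that $p$ reservoirs with $N$ neurons each and random masks and parameters simultaneously perform all such tasks that involve the last $N$ inputs. The error is at most $p^{-c}$ for the Mackey-Glass kernel, taken with an integer exponent and a random offset, and at most $p^{-c/\log\log p}$ for the Ikeda kernel. Second, for a fixed ridge constant, these rates fail with $N+1$ inputs if $n\ge4$, and with $N+4$ inputs for any $n$, however the array is tuned. Third, when the memory of the tasks fades at rate $\rho$, a uniform error $\epsilon$ is reached with $N\sim\log(1/\epsilon)/\log(1/\rho)$. No choice of stable analytic kernels improves the leading constant, unless the readout has norm at least $\exp(\epsilon^{-c/\log\log(1/\epsilon)})$. Finally, for independent inputs, we bound the error added by training on one finite trajectory.
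\end{abstract}

\section{Introduction}

In {\bf reservoir computing}~\cite{Jaeger,Maass}, a signal drives a fixed dynamical system and only a linear readout of its state is trained. Many hardware realizations are {\bf time-delay reservoirs (TDRs)}~\cite{Appeltant,Larger}, in which one nonlinear node and a delay line emulate $N$ neurons. These neurons are visited one after the other, so the time spent on each input is proportional to $N$.

An alternative to one long line is a {\bf parallel array} of $p$ uncoupled short ones, that we call {\bf modules}, with different parameters and a common readout~\cite{Ortin,GHLO14}. Grigoryeva, Henriques, Larger, and Ortega~\cite{GHLO} computed the memory capacity of an approximate model of this architecture for multidimensional signals. Their numerical study indicates that it is robust to the choice of parameters and to changes of the task. Their model, which extends the one in~\cite{GHLO15}, is linear in the state. Its output is hence a sum of functions of single inputs and contains no products of inputs at different times. This leaves open which tasks the actual array can perform, whether random parameters are as good as tuned ones, and how far the lines can be shortened by adding modules.

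This paper addresses those questions for the nonlinear discrete-time TDRs of~\cite{GHLO}, operated around a stable equilibrium with a small input gain that does not depend on $N$, $p$, or the required accuracy. Inputs are bounded and $n$-dimensional, and tasks are analytic. The Mackey-Glass kernel is taken with an integer exponent and with an offset analogous to the phase of the Ikeda kernel. We obtain the following results.
\begin{description}
\item[(i)] {\bf Task universality of random arrays.} Let the masks be random and the parameters be drawn from any small box in the stability region. With high probability, the same array performs all the analytic tasks that involve the last $N$ inputs, with uniform error at most $p^{-c}$ (Mackey-Glass) or $p^{-c/\log\log p}$ (Ikeda). The exponent $c$ does not depend on $N$. These tasks have $nN$ variables, while each module stores only $N$ numbers.
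\item[(ii)] {\bf A memory threshold.} For a fixed ridge constant, those rates fail for tasks that involve more than $N+3/n$ inputs, in mean square as well as uniformly, even if the modules are tuned to the task. For $n\ge4$ the threshold is thus exactly $N$. In this sense nonlinear memory does not add up across modules.
\item[(iii)] {\bf The optimal delay length.} For tasks whose memory fades at rate $\rho$, random modules with $N\sim\log(1/\epsilon)/\log(1/\rho)$ neurons reach a uniform error $\epsilon$. The number of modules is polynomial in $1/\epsilon$ (quasi-polynomial for the Ikeda kernel). The leading constant in $N$ is optimal among all stable analytic kernels for readouts of norm less than $\exp(\epsilon^{-c/\log\log(1/\epsilon)})$. A single TDR needs $N\ge\epsilon^{-c}$, so the array shortens the delay line exponentially.
\item[(iv)] {\bf Finite sample training.} For independent inputs, ridge regression on a single trajectory adds an error that decays polynomially in its length. No hypotheses on the regression residuals are needed.
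\end{description}

Qualitative universality is known for several families of reservoirs with adjustable connectivity or nonlinear readouts~\cite{Boyd,GO,Li}. The closest quantitative results are the error bounds for random echo state networks~\cite{GGO} and random state-affine systems~\cite{Cuchiero}. They use connectivity matrices built for the purpose, whereas the connectivity of a TDR is set by three scalars. For delay systems, \cite{Koster} computes the linear memory, \cite{Clabaut} treats fading memory and the separation property of linear reservoirs, and~\cite{Ehlers} proves universality with rates for a linear node followed by a polynomial readout. We know of no earlier approximation rates or matching lower bounds for nonlinear TDRs with linear readouts.

The main new tool is an exact identity that extracts products of $N$ consecutive inputs from the nonlinear dynamics (Proposition~\ref{product}). We combine it with quantitative analytic continuation, with duality as in~\cite{Cybenko}, and with sampling as in~\cite{Rahimi}. The lower bounds adapt three known ideas: Taylor approximation of holomorphic parametric families~\cite{Cohen}, the orthogonality bound on capacities~\cite{Dambre}, and the use of homogeneous polynomials in the theory of ridge functions~\cite{Lin}.

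Section~\ref{prelim} contains the setup. Section~\ref{core} proves the four theorems behind points {\bf (i)} to {\bf (iv)}, and Section~\ref{design} draws their consequences for the design of the array.

\section{Notation and preliminaries}\label{prelim}

In this section we fix the notation and describe the reservoirs, the tasks, and the errors that we study.

\subsection{Notation}

An input history at time $t$ is written $\z=(\z_0,\z_1,\dots)$, where $\z_k:=\z(t-k)\in[-1,1]^n$ has entries $z_{k,s}$. The histories form a space $Z$ that is compact in the product topology, and $\|\cdot\|$ is the supremum norm on $Z$. A function has {\bf window} $h$ if it depends only on $\z_0,\dots,\z_{h-1}$. Monomials are written $\z^\nu$, with $\nu=(\nu_0,\nu_1,\dots)$ and $\nu_k\in\mathbb N_0^n$, and $|\nu|$ is their degree. The symbols $|\cdot|_1$, $|\cdot|_2$, $|\cdot|_\infty$ are the usual vector norms, and $[w^m]F$ is the coefficient of $w^m$ in the Taylor series of $F$ at $w=0$.

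The letters $c$ and $C$ stand for positive constants that may change from line to line. They may depend on the data $n,\sigma,\Theta,\gamma,R,\rho$ and on the parameter distribution introduced below. They do not depend on $N$, $p$, or any other quantity unless we say so.

\subsection{The general setup for parallel time-delay reservoirs}

\noindent{\bf The modules.} A discrete-time TDR with $N$ neurons, kernel $f$, and separation $d>0$ between neurons is given by~\cite{GHLO}
\[
x_i(t)=\alpha x_{i-1}(t)+(1-\alpha)f\big(x_i(t-1),\ba_{N-i}\cdot\z(t)\big),\qquad i\in\{1,\dots,N\},
\]
with $x_0(t):=x_N(t-1)$ and $\alpha:=1/(1+d)$. The vectors $\ba_0,\dots,\ba_{N-1}\in\mathbb R^n$ are the rows of the {\bf input mask}, numbered backwards and with the input gain included. Let $x^*=f(x^*,0)$ be an equilibrium and set $Y_j^k:=x_{N-j}(t-k)-x^*$. Then, for $0\le j<N$ and $k\ge0$,
\begin{equation}\label{rec}
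Y_j^k=\alpha Y_{j+1}^k+g(Y_j^{k+1},\ba_j\cdot\z_k),\qquad Y_N^k:=Y_0^{k+1},
\end{equation}
where $g(y,I):=(1-\alpha)(f(x^*+y,I)-x^*)$.

The {\bf Ikeda} and {\bf Mackey-Glass} kernels are $f(x,I)=\eta\sigma(x+I+\phi)$ with, respectively,
\[
\sigma(v)=\sin^2v\qquad\mbox{and}\qquad\sigma(v)=\frac{v}{1+v^P},\quad P\ge1\mbox{ a fixed integer}.
\]
The Mackey-Glass kernel of~\cite{GHLO} has $\phi=0$. We need $\phi$ to vary, although an arbitrarily small interval is enough. As parameters we use $\bt:=(\alpha,\eta,u)$, where $u:=x^*+\phi$ is the operating point. Then $\phi=u-\eta\sigma(u)$ and
\[
g(y,I)=\beta\big(\sigma(u+y+I)-\sigma(u)\big),\qquad\beta:=(1-\alpha)\eta.
\]
The {\bf stability region} is defined by $0<\alpha<1$ and $|\eta\sigma'(u)|<1$. On it, the map $\bt\mapsto(d,\eta,\phi)$ is a local diffeomorphism. We fix $\sigma$ and a compact subset $\Theta$ of this region, and we put
\[
\Theta':=\{(s\alpha,s'\eta,u)\mid(\alpha,\eta,u)\in\Theta,\ s,s'\in[0,1]\}.
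\]

\begin{lemma}\label{solution}
There are $b,q,\gamma_0\in(0,1)$, independent of $N$, with the following property. Let $\bt\in\mathbb C^3$ be at $|\cdot|_\infty$-distance less than $b$ from $\Theta'$, let the mask have complex entries of modulus less than $4\gamma_0/n$, and let the inputs have complex entries of modulus at most $2$. Then~\eqref{rec} has a unique solution bounded by $b$. It is holomorphic in $\bt$, the mask, and any finite set of inputs, and
\begin{equation}\label{lip}
|Y_j^0(\z)-Y_j^0(\z')|\le\sum_{k\ge0}q^k|\z_k-\z'_k|_\infty.
\end{equation}
\end{lemma}

\begin{proof}
We have $\alpha+|\beta\sigma'(u)|<1$ on the compact set $\Theta'$. Hence there are $b,q\in(0,1)$ such that $|\alpha|+|\beta\sigma'(u+v)|\le q$ for $\bt$ as in the statement and $|v|\le2b$. Put $\gamma_0:=(1-q)b/8$, so that $|\ba_j\cdot\z_k|\le(1-q)b$. The right-hand side of~\eqref{rec} maps the closed ball of radius $b$ in $\ell^\infty$ into itself and is a $q$-contraction there. Its iterates starting from zero are holomorphic and converge uniformly to the solution. Finally, let $\Delta_k:=\max_{j<N}|Y_j^k(\z)-Y_j^k(\z')|$. A downward induction on $j$ gives $\Delta_k\le q(\Delta_{k+1}+|\z_k-\z'_k|_\infty)$, which implies~\eqref{lip}.
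\end{proof}

We fix an input gain $\gamma\in(0,\gamma_0]$. A {\bf standard module} has $\bt\in\Theta$ and mask entries in $[-\gamma/n,\gamma/n]$.

One of the lower bounds allows arbitrary kernels, masks, and $\alpha\in(0,1)$. A module is called {\bf stable analytic} if, for some $b'\in(0,1]$, the function $g$ is holomorphic near the bidisc $|y|\le b'$, $|I|\le2\max_j|\ba_j|_1$, and satisfies $|g|\le(1-\alpha)b'$ and $|\partial_yg|<1-\alpha$ on it. Standard modules are stable analytic. By the same contraction argument, the neurons of a stable analytic module are holomorphic and bounded by one for complex inputs of modulus at most~$2$.

\medskip

\noindent{\bf The tasks.} Fix $R>1$ and $\rho\in(0,1)$, and let $\mathcal E\subset\mathbb C$ be the interior of the ellipse with foci $\pm1$ whose semiaxes add up to $R$. The class $\A$ of {\bf analytic tasks} consists of the functions $H$ of histories with entries in $\mathcal E$ that are real on $Z$, bounded by one, holomorphic in every finite set of variables, and such that, for all $h\ge1$,
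\[
|H(\z)-H(\z')|\le\rho^h\quad\mbox{whenever }\z_k=\z'_k\mbox{ for all }k<h.
\]
We write $\A_h$ for the tasks in $\A$ with window $h$. A real polynomial with window $h$ that is bounded by $M$ on $\mathcal E^{nh}$ belongs to $\A_h$ after multiplication by $\rho^h/(2M)$. In particular, up to scaling, $\A$ contains the linear and quadratic tasks of~\cite{GHLO}.

\medskip

\noindent{\bf Readouts and errors.} Let $\X=\X(\z)$ be the vector of the values $Y_j^0$ of all the modules of an array. A readout produces the output $W_0+\W^\top\X$. The {\bf uniform error} with readout budget $B$ is
\[
e_B(H):=\inf\big\{\|H-W_0-\W^\top\X\|\ \big|\ W_0\in\mathbb R,\ |\W|_1\le B\big\}.
\]
For random inputs, the ridge readout minimizes $\E[(H-W_0-\W^\top\X)^2]+\lambda|\W|_2^2$, with $\lambda>0$. As in~\cite{GHLO}, its mean square error ${\rm MSE}_\lambda(H)$ is the {\bf characteristic error} and $1-{\rm MSE}_\lambda(H)/{\rm var}(H)$ is the {\bf capacity}. If $H\in\A$, comparison with the zero readout shows that the ridge readout satisfies
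\begin{equation}\label{budget}
|\W|_1\le\sqrt{pN/\lambda}.
\end{equation}
The ridge problem for a vector of tasks splits into one problem per component, so statements that hold for all $H\in\A$ at once cover multitasking.

\section{Approximation rates and memory limits of parallel arrays with multidimensional input signals}\label{core}

We first bound the error of random arrays. We then prove lower bounds for standard modules and for arbitrary kernels, and we end with the effect of finite training samples.

\subsection{The performance of arrays with random parameters}

A {\bf random array} consists of $p$ independent and identically distributed standard modules with $N$ neurons each, subject to the following hypotheses.
\begin{description}
\item[(H1)] The distribution of $\bt\in\Theta$ dominates a positive multiple of the Lebesgue measure on some nonempty open set.
\item[(H2)] The mask entries are uniform on $[-\gamma/n,\gamma/n]$, and independent of each other and of $\bt$.
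\end{description}

\begin{theorem}\label{upper}
There are $c,C>0$, independent of $N$ and $p$, with the following property. Set
\[
\varepsilon(B):=B^{-c}\quad\mbox{(Mackey-Glass)},\qquad\varepsilon(B):=B^{-c/\log\log B}\quad\mbox{(Ikeda)},
\]
and let $C\le B\le p^{1/8}$. With probability at least $1-e^{-\sqrt p/4}$, a random array admits for every $H\in\A$ a readout such that
\begin{equation}\label{main}
\|H-W_0-\W^\top\X\|\le\rho^N+\varepsilon(B),\qquad|\W|_1\le B,\qquad|\W|_2^2\le B^2/p.
\end{equation}
In that event, ${\rm MSE}_\lambda(H)\le(\rho^N+\varepsilon(B))^2+\lambda B^2/p$ for every input distribution on $Z$. If $H\in\A_N$, the term $\rho^N$ can be omitted from both bounds.
\end{theorem}

The proof uses only the last neuron $\Phi:=Y_0^0$ of each module. It rests on an identity for the Taylor coefficients of $\Phi$ at $\alpha=\eta=0$.

\begin{proposition}\label{product}
Fix $s\in\{1,\dots,n\}$. For $0\le m<N$, the function $\Psi_m:=[\alpha^m]\,\partial\Phi/\partial a_{m,s}$ depends on the mask only through the rows $\ba_0,\dots,\ba_m$. Moreover, for $0\le k<N$,
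\begin{equation}\label{identity}
\sum_{J\subset\{0,\dots,k-1\}}(-1)^{k-|J|}\,[\eta^{k+1}]\,\Psi_{|J|}(\ba_J,\ba_k)=z_{k,s}\prod_{j=0}^k\sigma'(u+\ba_j\cdot\z_j),
\end{equation}
where $\ba_J$ lists the rows $\ba_j$, $j\in J$, by increasing index.
\end{proposition}

\begin{proof}
Regard $Y_j=(Y_j^l)_{l\ge0}$ as an element of $\ell^\infty$. Let $S$ be the shift $(SY)^l=Y^{l+1}$ and let $D_j$ be multiplication by the sequence $\beta\sigma'(u+Y_j^{l+1}+\ba_j\cdot\z_l)$. The operator $D_jS$ has norm at most $q$, so $G_j:=(1-D_jS)^{-1}$ exists. Denote $\partial/\partial a_{m,s}$ by a dot. For $j<m$, differentiation of~\eqref{rec} gives $\dot Y_j=\alpha\dot Y_{j+1}+D_jS\dot Y_j$, and therefore
\[
\dot Y_0=\alpha^mG_0\cdots G_{m-1}\dot Y_m.
\]
At $\alpha=0$ the equations~\eqref{rec} for different $j$ decouple and differ only in their mask row. Thus $Y_j=V(\ba_j)$ and $G_j=G(\ba_j)$, with $V$ and $G$ independent of $j$. It follows that $\Psi_m$ is the zeroth entry of $G(\ba_0)\cdots G(\ba_{m-1})\dot V(\ba_m)$, where $\dot V$ is the derivative in the $s$th coordinate. This proves the first claim. It also shows that $\sum_J(-1)^{k-|J|}\Psi_{|J|}(\ba_J,\ba_k)$ is the zeroth entry of
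\[
\big(G(\ba_0)-1\big)\cdots\big(G(\ba_{k-1})-1\big)\dot V(\ba_k).
\]
At $\alpha=0$ we have $\beta=\eta$ and $V=O(\eta)$, so that
\[
\big((G(\ba)-1)Y\big)^l=\eta\,\sigma'(u+\ba\cdot\z_l)Y^{l+1}+O(\eta^2),\qquad\dot V(\ba)^l=\eta\,z_{l,s}\,\sigma'(u+\ba\cdot\z_l)+O(\eta^2),
\]
the first expansion being valid in operator norm. To leading order, each of the $k$ operators contributes one power of $\eta$ and advances the lag by one. This yields~\eqref{identity}.
\end{proof}

To obtain monomials from~\eqref{identity} we need lower bounds on the derivatives of $\sigma$.

\begin{lemma}\label{derivatives}
For almost every $u\in\mathbb R$ there is $c_u>0$ such that, for all $m\ge0$, the number $|\sigma^{(m+1)}(u)|$ is at least $c_u^{m+1}m!$ (Mackey-Glass) or $c_u^{m+1}$ (Ikeda).
\end{lemma}

\begin{proof}
In the Ikeda case $\sigma^{(m+1)}(u)=2^m\sin(2u+m\pi/2)$, and any $u$ with $\sin4u\ne0$ works. In the Mackey-Glass case, partial fractions give
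\[
\sigma^{(m)}(u)/m!=(-1)^m\sum_{\zeta^P=-1}r_\zeta(u-\zeta)^{-m-1},\qquad m\ge1,\quad r_\zeta\ne0.
\]
No derivative vanishes identically, so for almost every $u$ none vanishes at $u$, and it suffices to treat large $m$. If $u\ne0$, the poles nearest to $u$ are either $-1$ alone or one conjugate pair, and the other terms are exponentially smaller. In the first case we are done. In the second, the pair contributes a term of modulus $2|r_\zeta||u-\zeta|^{-m-1}|\cos((m+1)\psi-\arg r_\zeta)|$, where $\psi:=\arg(u-\zeta)$ has nonzero derivative in $u$. By the Borel-Cantelli lemma, for almost every $u$ the last factor is at least $m^{-2}$ for all large $m$.
\end{proof}

The sampled parameters may be far from $\alpha=\eta=0$. The next lemma bridges this gap with an exponent that does not depend on the number of mask entries. Choose a point $(\alpha^\circ,\eta^\circ,u^\circ)$ in the open set of {\bf (H1)} such that Lemma~\ref{derivatives} holds at $u^\circ$. Let $Q$ be a cube centered at this point, contained in that set, and with half side at most $b/4$. Let $U\subset\mathbb C^3$ be the product of the open $b$-neighborhoods of the segment from $0$ to $\alpha^\circ$, of the segment from $0$ to $\eta^\circ$, and of $u^\circ$. Lemma~\ref{solution} applies on $U$.

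\begin{lemma}\label{smallness}
There are $C>0$ and $\vartheta\in(0,1)$ such that the following holds for all $K\ge1$. Let $F$ be holomorphic and bounded by one on $U\times\{\ba\in\mathbb C^K\mid|\ba|_\infty<4\gamma/n\}$, and let $\langle F\rangle$ be the mean of $|F|$ over $Q\times[-\gamma/n,\gamma/n]^K$. Then, at $u=u^\circ$,
\[
\big|[\alpha^i\eta^l\ba^\nu]F\big|\le C^{K+i+l+|\nu|}\langle F\rangle^\vartheta.
\]
\end{lemma}

\begin{proof}
We may assume that $F\not\equiv0$. Translate and rescale the variables so that the real box becomes $[-1,1]^{K+3}$. Then $F$ is holomorphic on the polydisc of radius $4$, and its $L^2$ norm for the uniform probability on the box is at most $\langle F\rangle^{1/2}$. Choose an integer $M\ge0$ with $4^{-M}\le\langle F\rangle^{1/2}<4^{1-M}$, and let $F_M$ be the sum of the Taylor terms of degree less than $M$. Cauchy's estimates on complex lines give $|F-F_M|\le2\cdot4^{-M}$ on the unit polydisc. Hence $\|F_M\|_{L^2}\le6\cdot4^{-M}$.

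By Laplace's integral formula, the normalized Legendre polynomial of degree $k$ is bounded at $\zeta$ by $\sqrt{2k+1}\,(|\zeta|+|\zeta^2-1|^{1/2})^k$. For $|\zeta|\le3/4$ this is at most $\sqrt{2k+1}\,2^k$. Moreover,
\[
\sum_{|\nu|<M}\prod_{i=1}^{K+3}(2\nu_i+1)4^{\nu_i}\le8^M\Big(\sum_{k\ge0}(2k+1)2^{-k}\Big)^{K+3}=8^M6^{K+3}.
\]
Expanding $F_M$ in products of Legendre polynomials and using the Cauchy-Schwarz inequality, we find that on the polydisc of radius $3/4$
\[
|F|\le(6\cdot3^{M+K+3}+2)4^{-M}\le3^{K+5}(3/4)^M\le3^{K+5}\langle F\rangle^{1/10}.
\]

We return to the original variables and use the following consequence of the two-constants theorem~\cite{Ransford}. If $D$ is a disc and $D'$ a compact set in a plane domain, there is $\vartheta'\in(0,1)$ such that $\sup_{D'}|\varphi|\le(\sup_D|\varphi|)^{\vartheta'}$ for all holomorphic $\varphi$ bounded by one on the domain. We apply it first in $\alpha$ and then in $\eta$, with the other variables fixed. This gives $|F|\le3^{K+5}\langle F\rangle^\vartheta$ for $|\alpha|,|\eta|\le b/2$, $u=u^\circ$, and $|\ba|_\infty\le3\gamma/(4n)$, with $\vartheta$ independent of $K$. Cauchy's estimates complete the proof.
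\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $\ell\ge3$ be an integer, to be chosen in Step 4, and let $h:=\min(N,\ell)$. Put $\Lambda:=\ell$ in the Mackey-Glass case and $\Lambda:=\ell\log\ell$ in the Ikeda case.

\smallskip
\noindent{\bf Step 1: reduction to monomials.} Let $H_h(\z):=H(\z_0,\dots,\z_{h-1},0,0,\dots)$. Then $\|H-H_h\|\le\rho^N+\rho^\ell$, and $\|H-H_h\|\le\rho^\ell$ if $H\in\A_N$. The function $H_h$ has $K=nh$ variables and is bounded by one on $\mathcal E^K$, so its Chebyshev coefficients are bounded by $2^KR^{-|\nu|}$. The terms of degree greater than $m$ add up to at most $2^KR^{-m/2}(1-R^{-1/2})^{-K}$. The moduli of the coefficients of the $k$th Chebyshev polynomial add up to at most $3^k$. Therefore, for suitable constants $C_1$ and $C_2$, there are real numbers $H_\nu$ with
\begin{equation}\label{poly}
\Big\|H_h-\sum_{|\nu|\le C_1\ell}H_\nu\z^\nu\Big\|\le e^{-\ell},\qquad\sum_\nu|H_\nu|\le e^{C_2\ell}.
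\end{equation}
The sums run over monomials with window $h$, and we may assume that there are at most $e^{C_2\ell}$ of them.

\smallskip
\noindent{\bf Step 2: a dual estimate.} Let $\z^\nu$ be one of these monomials, not constant. Let $k$ be its largest lag and write $\z^\nu=z_{k,s}\z^{\nu'}$. We take the coefficient of $\ba^{\nu'}$ in~\eqref{identity} at $u=u^\circ$. On the right we get
\[
\z^\nu\prod_{j=0}^k\frac{\sigma^{(|\nu'_j|+1)}(u^\circ)}{\nu'_j!},
\]
and by Lemma~\ref{derivatives} the product has modulus at least $e^{-C\Lambda}$. On the left, each of the $2^k$ summands gives either zero or $\pm\nu_{k,s}$ times one Taylor coefficient of $\Phi$ in the variables $(\alpha,\eta,\ba_0,\dots,\ba_{h-1})$. These coefficients have order at most $C\ell$. By Proposition~\ref{product}, they do not depend on the remaining rows $\ba_h,\dots,\ba_{N-1}$.

Let $\mu$ be a signed measure on $Z$ of total variation at most one, and set $F_\mu:=\int\Phi\,d\mu$. Let $F$ be the average of $F_\mu$ over the remaining rows. By {\bf (H1)} and {\bf (H2)} we have $\langle F\rangle\le C\,\E|F_\mu|$, where the expectation is over one random module. We integrate the identity just obtained against $\mu$, average over the remaining rows, and apply Lemma~\ref{smallness} to $F$. The result is
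\begin{equation}\label{dual}
\Big|\int\z^\nu d\mu\Big|\le e^{C_3\Lambda}\big(\E|F_\mu|\big)^\vartheta.
\end{equation}

\smallskip
\noindent{\bf Step 3: an integral readout.} For $A,\delta>0$ and $x\ge0$ we have $Ax^\vartheta\le\delta+\delta(A/\delta)^{1/\vartheta}x$. With $\delta:=e^{-(C_2+1)\ell}$, the right-hand side of~\eqref{dual} is thus at most $\delta+B_0\E|F_\mu|$, where $B_0:=e^{C_4\Lambda}$. Consider the convex subset of $C(Z)$ formed by the functions $\E[w\Phi]$, where $w$ is a measurable function of the module with $|w|\le B_0$. By the Hahn-Banach and Riesz theorems, its distance from $\z^\nu$ is
\[
\sup_\mu\Big(\int\z^\nu d\mu-B_0\E|F_\mu|\Big)\le\delta.
\]
Hence there is $w_\nu$ with $|w_\nu|\le B_0$ and $\|\z^\nu-\E[w_\nu\Phi]\|\le2\delta$.

\smallskip
\noindent{\bf Step 4: sampling.} Let $\ell$ be the largest integer with $e^{(C_2+C_4)\Lambda}\le B$. For $B\ge C$ we have $\ell\ge3$, and also $\ell\ge c\log B$ (Mackey-Glass) or $\ell\ge c\log B/\log\log B$ (Ikeda). For the metric on the right of~\eqref{lip}, the space $Z$ has a $p^{-1/4}$-net with at most $\exp(C\log^2p)$ points. Hoeffding's inequality at those points, together with~\eqref{lip}, shows that
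\[
\Big\|\frac1p\sum_{i=1}^pw_\nu^{(i)}\Phi^{(i)}-\E[w_\nu\Phi]\Big\|\le3B_0p^{-1/4}\quad\mbox{for all }\nu,
\]
except with probability at most $2B\exp(C\log^2p-\sqrt p/2)\le e^{-\sqrt p/4}$. The superscript refers to the $i$th module. This event does not depend on $H$.

Give $\Phi^{(i)}$ the weight $p^{-1}\sum_{\nu\ne0}H_\nu w_\nu^{(i)}$, give the other neurons weight zero, and let $W_0$ be the constant term in~\eqref{poly}. Each of these $p$ weights has modulus at most $B/p$, which gives the two bounds on $\W$. The output differs from $H_h$ by at most $3e^{-\ell}+3Bp^{-1/4}\le3e^{-\ell}+3/B$. Since $\rho^\ell+3e^{-\ell}+3/B\le\varepsilon(B)$ for suitable $c$ and $C$, we obtain~\eqref{main}. The bound on ${\rm MSE}_\lambda$ follows by evaluating the ridge objective at this readout.
\end{proof}

\subsection{Tasks whose window exceeds the size of the modules}

The tasks in the next theorem are chosen before the array. The bounds therefore hold even when the masks and the parameters are optimized for them.

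\begin{theorem}\label{lower}
Let $h>N+3/n$, so that $\kappa:=(nN+3)/(nh)<1$. There are $c,C>0$, depending also on $N$ and $h$, such that the following holds for arrays of any number of standard modules with at most $N$ neurons each.
\begin{description}
\item[(i)] Let the inputs be independent and uniform on $[-1,1]^n$. For each $B\ge3$ there is a polynomial $H\in\A_h$ on which every array and every readout with $|\W|_1\le B$ have mean square error at least $\exp(-C(\log B)^\kappa)$.
\item[(ii)] There is a monomial $\z^\nu$ with window $h$ such that $e_B(\z^\nu)\ge c(\log B)^{-2|\nu|}$ for every array and every $B\ge3$.
\end{description}
\end{theorem}

\begin{proof}[Proof of part {\bf (i)}]
A standard module of a given size is a point in a compact set of dimension at most $nN+3$. Cover this set by finitely many polydiscs whose fourfold dilations lie in the domain of Lemma~\ref{solution}. On each of them, expand every neuron in the parameters and the mask. The coefficients of degree less than $M$ are functions of $\z$. Together with the constants, they span a space $\mathcal W_M$ of dimension at most $CM^{nN+3}$ such that
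\begin{equation}\label{width}
\mbox{every neuron of every module is within $2\cdot4^{-M}$ of $\mathcal W_M$, uniformly on $Z$.}
\end{equation}
Let $m$ be the least integer with $m^{nh}\ge2\dim\mathcal W_M$, so that $m\le CM^\kappa$. The $m^{nh}$ products of normalized Legendre polynomials of degree less than $m$ in the entries of $\z_0,\dots,\z_{h-1}$ are orthonormal. The squared norms of their projections onto $\mathcal W_M$ add up to at most $\dim\mathcal W_M$. Hence one of them, say $L$, is at $L^2$ distance at least $2^{-1/2}$ from $\mathcal W_M$. It is bounded by $e^{Cm}$ on $\mathcal E^{nh}$, so $H:=e^{-C'm}L\in\A_h$ for some constant $C'$. By~\eqref{width}, the root mean square error on $H$ is at least
\[
2^{-1/2}e^{-C'm}-2B\,4^{-M}.
\]
Take $M=\lceil C''\log B\rceil$. Since $\kappa<1$, the second term is at most half of the first when $C''$ is large.
\end{proof}

Part {\bf (ii)} and the theorem of the next subsection use two lemmas. Fix $h$, a degree $r\ge1$, a number $n'\le n$ of active channels, and a collection of stable analytic modules with at most $N$ neurons. We restrict the neurons to the inputs with $z_{k,s}=0$ whenever $k\ge h$ or $s>n'$, and we let $\mathcal V_r$ be the span of their homogeneous Taylor parts of degree $r$ at $\z=0$. The space of all homogeneous polynomials of degree $r$ in the active variables has dimension $D:=\binom{n'h+r-1}{r}$.

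\begin{lemma}\label{markov}
If $\dim\mathcal V_r<D$, there is a monomial $\z^\nu$ of degree $r$ and window $h$ such that every array of modules in the collection satisfies
\[
e_B(\omega\z^\nu)\ge\frac{\omega}{D(eM^2)^r}-B\,2^{-M}\qquad\mbox{for all $B,\omega>0$ and all integers $M\ge r$.}
\]
\end{lemma}

\begin{proof}
Some nonzero linear combination of the $D$ coefficient functionals vanishes on $\mathcal V_r$. Normalize it so that its weights have modulus at most one and the weight of some $\z^\nu$ equals one. Let $\Delta:=\omega\z^\nu-W_0-\W^\top\X$ with $|\W|_1\le B$, and let $\Delta_r$ be its part of degree $r$ in the active variables. The functional takes the value $\omega$ on $\Delta_r$.

Fix a restricted input $\z\in Z$. For $k>r$, the $k$th Taylor coefficient of $v\mapsto\Delta(v\z)$ is bounded by $B2^{-k}$. Its Taylor polynomial of degree $M$ is therefore bounded by $\|\Delta\|+B2^{-M}$ on $[-1,1]$. By Markov's inequality, differentiation multiplies the supremum on $[-1,1]$ of a polynomial of degree at most $M$ by at most $M^2$. Hence $r!\,\|\Delta_r\|\le M^{2r}(\|\Delta\|+B2^{-M})$. By the polarization formula, each coefficient of $\Delta_r$ is bounded by $r^r\|\Delta_r\|$. As $r^r\le e^rr!$, we conclude that $\omega\le D(eM^2)^r(\|\Delta\|+B2^{-M})$.
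\end{proof}

\begin{lemma}\label{structure}
Write $g(y,I)=\sum_{i+l\ge1}g_{il}y^iI^l$, and give $g_{il}$ the weight $i+l-1$ and $\alpha$ the weight zero. The part of degree $r$ of a restricted neuron is a polynomial in $\z$, the mask, $\alpha$, and the $g_{il}$, determined by $r$, $h$, the size of the module, and the position of the neuron. Each of its monomials has degree $r$ in the mask. In the variables $(\alpha,g_{il})$ it has weight $r-1$ and degree at most $rhN$.
\end{lemma}

\begin{proof}
Let the module have $N'\le N$ neurons. By uniqueness, $Y_j^k=0$ for $k\ge h$. Number the remaining $hN'$ values chronologically as $y_1,y_2,\dots$, with $y_m=0$ for $m\le0$, and let $I_m$ be the corresponding forcings $\ba_j\cdot\z_k$. By~\eqref{rec}, their homogeneous parts satisfy
\[
y_m^{(r)}=\alpha y_{m-1}^{(r)}+\sum_{i,l}g_{il}I_m^l\sum_{r_1+\dots+r_i=r-l}y_{m-N'}^{(r_1)}\cdots y_{m-N'}^{(r_i)},\qquad r_1,\dots,r_i\ge1.
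\]
Induction on $m$ shows that $y_m^{(r)}$ has degree $r$ in the mask, weight $r-1$, and degree at most $rm$ in $(\alpha,g_{il})$.
\end{proof}

\begin{proof}[Proof of part {\bf (ii)} of Theorem~\ref{lower}]
Take $n'=n$ and let $r\to\infty$. For standard modules $g_{il}=\beta\sigma^{(i+l)}(u)/(i!\,l!)$. The monomials in $(\alpha,g_{il})$ of Lemma~\ref{structure} are thus multiples of
\[
\alpha^j\beta^k\,\sigma^{(m_1)}(u)\cdots\sigma^{(m_k)}(u),\qquad j,k\le rhN,\quad m_1+\dots+m_k=r-1+k.
\]
In the Ikeda case the product of derivatives is a trigonometric polynomial in $2u$ of degree at most $rhN$. In the Mackey-Glass case it is a polynomial of degree at most $Pm$ divided by $(1+u^P)^m$, with $m:=r+2rhN$. In both cases these functions of $(\alpha,\beta,u)$ span a space of dimension $O(r^3)$. There are $O(r^{nN-1})$ mask monomials of degree $r$, so $\dim\mathcal V_r=O(r^{nN+2})$. On the other hand, $D\ge cr^{nh-1}$ and $nh-1>nN+2$. Hence $\dim\mathcal V_r<D$ for some $r$. We fix this $r$ and apply Lemma~\ref{markov} with $\omega=1$ and $M=\lceil C\log B\rceil$, for $C$ large.
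\end{proof}

\subsection{A lower bound for arbitrary nonlinear kernels}

In the architecture of~\cite{GHLO} each module may have its own kernel. The next result limits what this freedom can gain over the term $\rho^N$ in Theorem~\ref{upper}.

\begin{theorem}\label{general}
For every $\delta\in(0,1)$ there is $C$, depending only on $\delta$, $R$, and $\rho$, with the following property. For each $N\ge C$ there is $H\in\A$ such that every array of stable analytic modules with at most $N$ neurons each satisfies
\[
e_B(H)\ge\rho^{(1+\delta)N}(N+\log B)^{-C\log N}\qquad\mbox{for all }B\ge3.
\]
\end{theorem}

\begin{proof}
Take $n'=1$, $h:=\lceil(1+\delta)N\rceil\le2N$, and $r:=\lceil12\log N/\log(1+\delta/2)\rceil$. For large $N$ we have $r\le N$. We count the monomials allowed by Lemma~\ref{structure}. The three variables $\alpha,g_{10},g_{01}$ of weight zero give at most $(rhN+1)^3\le27N^9$ choices. For each $w\ge1$ there are $w+2$ variables of weight $w$. For any $v>0$, the number of monomials of weight $r-1$ in them is at most
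\[
e^{vr}\prod_{w\ge1}(1-e^{-vw})^{-(w+2)}\le\exp\Big(vr+\sum_{k\ge1}\frac3k\,\frac{e^{-vk}}{(1-e^{-vk})^2}\Big)\le\exp\Big(vr+\frac4{v^2}\Big),
\]
since $e^{-x}/(1-e^{-x})^2\le x^{-2}$. We choose $v=r^{-1/3}$. There are at most $N^2$ pairs of a module size and a neuron position, so
\[
\dim\mathcal V_r\le27N^{11}e^{5r^{2/3}}\binom{N+r-1}{r}.
\]
On the other hand,
\[
D\Big/\binom{N+r-1}{r}=\prod_{i=0}^{r-1}\frac{h+i}{N+i}\ge(1+\delta/2)^r\ge N^{12}.
\]
Hence $\dim\mathcal V_r<D$ for large $N$. Apply Lemma~\ref{markov} with $\omega:=\rho^hR^{-r}/2$, so that $H:=\omega\z^\nu\in\A$, and with $M:=\lceil N+\log B\rceil^2$. Since $D\le(2N)^r$, the first term in that lemma is at least $2\rho^{(1+\delta)N}(N+\log B)^{-C\log N}$. For large $N$, the term $B2^{-M}$ is at most half of this quantity, uniformly in $B$.
\end{proof}

\subsection{The effect of training on a finite sample}

Suppose now that the ridge readout is computed from the empirical error at times $t=1,\dots,T$ of one stationary trajectory, with teaching signal $H(\z(t),\z(t-1),\dots)$. Its mean square error on an independent history is the {\bf total error}. The formulas for it in~\cite{GHLO} assume Gaussian regression residuals that are independent of the reservoir states. The following bound does not.

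\begin{theorem}\label{training}
Let $C\le B\le\min(p^{1/8},T^{1/16})$, fix an array in the event of Theorem~\ref{upper}, and take $\lambda=pT^{-1/4}$. For any independent and identically distributed inputs in $[-1,1]^n$ and any $H\in\A$, the expected total error is at most
\[
\big(\rho^N+\varepsilon(B)\big)^2+T^{-1/8}+CNT^{-1/4}.
\]
\end{theorem}

\begin{proof}
Let $\boldsymbol\xi:=(\X/\sqrt{pN},1,H)$, so that $|\boldsymbol\xi|_2^2\le3$. Let $\Gamma:=\E[\boldsymbol\xi\boldsymbol\xi^\top]$ and let $\widehat\Gamma$ be its empirical version. By~\eqref{lip} and the definition of $\A$, setting the inputs at lags $k$ and beyond to zero changes $\boldsymbol\xi\boldsymbol\xi^\top$ by at most $C\max(q,\rho)^k$ in the Frobenius norm. The modified matrix is independent of the value of $\boldsymbol\xi$ taken $k$ steps earlier. The autocovariances for the Frobenius inner product therefore decay geometrically, and $\E\|\widehat\Gamma-\Gamma\|_{\rm Frob}^2\le C/T$.

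The true and empirical errors of the trained readout are $\mathbf v^\top\Gamma\mathbf v$ and $\mathbf v^\top\widehat\Gamma\mathbf v$, where $\mathbf v:=(\sqrt{pN}\,\W,W_0,-1)$. We have $\lambda|\W|_2^2\le1$ and $|W_0|\le1+\sqrt{pN}|\W|_2$, so $|\mathbf v|_2^2\le CNT^{1/4}$. The two errors thus differ by at most $CNT^{-1/4}$ in expectation. Finally, comparison with the readout in~\eqref{main} bounds the empirical error by $(\rho^N+\varepsilon(B))^2+\lambda B^2/p$, and $\lambda B^2/p\le T^{-1/8}$.
\end{proof}

\section{Consequences for the design of parallel reservoirs}\label{design}

We apply the preceding theorems in two situations. In the first the size of the modules is fixed and their number grows. In the second both are chosen to reach a given accuracy.

\medskip

\noindent{\bf Adding modules of a fixed size.} The {\bf total capacity} is the sum of the capacities over an orthonormal basis of the centered square integrable tasks~\cite{Dambre}.

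\begin{corollary}\label{threshold}
Fix $N$, $h$, and $\lambda>0$, and let the inputs be independent and uniform on $[-1,1]^n$. Form a random array with the first $p$ terms of an infinite sequence of modules. Almost surely, the following holds for all large $p$, with constants that depend also on $N$, $h$, and $\lambda$.
\begin{description}
\item[(i)] If $h\le N$, then $\sup_{H\in\A_h}{\rm MSE}_\lambda(H)$ is at most $p^{-c}$ (Mackey-Glass) or $p^{-c/\log\log p}$ (Ikeda).
\item[(ii)] If $h>N+3/n$, this supremum is at least $\exp(-C(\log p)^\kappa)$, with $\kappa=(nN+3)/(nh)<1$. In particular, for $n\ge4$ the rates in {\bf (i)} hold if and only if $h\le N$.
\item[(iii)] In the Mackey-Glass case, the total capacity lies between $c(\log p)^{nN}$ and $C(\log p)^{nN+3}$.
\end{description}
\end{corollary}

\begin{proof}
Part {\bf (i)} follows from Theorem~\ref{upper} with $B=p^{1/8}$ and the Borel-Cantelli lemma. Part {\bf (ii)} follows from Theorem~\ref{lower} and~\eqref{budget}.

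For {\bf (iii)}, the ridge readout is linear in the task, and a normalized Legendre product with window $N$ and degree $m\ge1$ belongs to $e^{Cm}\A_N$. By {\bf (i)}, all those with $m\le c\log p$ have capacity at least $1/2$, which gives the lower bound. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of the covariance matrix of $\X$. The ridge residual multiplies the component of a task along the $i$th principal component by $\lambda/(\lambda+s_i)$. The total capacity is therefore
\[
\sum_i\Big(1-\frac{\lambda^2}{(\lambda+s_i)^2}\Big)\le\sum_i\min(1,2s_i/\lambda).
\]
By~\eqref{width}, the $s_i$ with $i>\dim\mathcal W_M$ add up to at most $4pN16^{-M}$. The choice $M=\lceil\log p\rceil$ gives the upper bound.
\end{proof}

\noindent{\bf Choosing the length of the delay lines.} Set $N(\epsilon):=\log(1/\epsilon)/\log(1/\rho)$.

\begin{corollary}\label{length}
Fix $\delta\in(0,1)$ and let $\epsilon>0$ be small enough.
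\begin{description}
\item[(i)] Consider a random array with $N=\lceil N(\epsilon/2)\rceil$, and with $p\ge\epsilon^{-C}$ (Mackey-Glass) or $p\ge\epsilon^{-C\log\log(1/\epsilon)}$ (Ikeda). With probability at least $1-e^{-\sqrt p/4}$, it has $e_B(H)\le\epsilon$ for $B=p^{1/8}$ and all $H\in\A$.
\item[(ii)] If an array of stable analytic modules with at most $(1-\delta)N(\epsilon)$ neurons each has $e_B(H)\le\epsilon$ for all $H\in\A$, then $B\ge\exp(\epsilon^{-c/\log\log(1/\epsilon)})$, where $c$ depends also on $\delta$.
\item[(iii)] Any reservoir whose affine readouts approximate every $H\in\A$ uniformly within $\epsilon$ has at least $\epsilon^{-c}$ neurons in total.
\end{description}
\end{corollary}

\begin{proof}
Part {\bf (i)} follows from Theorem~\ref{upper}. For {\bf (ii)}, we may assume that $B\ge3$. Theorem~\ref{general} with $N=\lfloor(1-\delta)N(\epsilon)\rfloor$ gives $C\log N\log(N+\log B)\ge\delta^2\log(1/\epsilon)$, and the claim follows.

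For {\bf (iii)}, let $N^*$ be the number of neurons and let $h:=\lceil\log_2(2N^*+2)\rceil$. When the inputs are independent random signs, the $2^h$ products $\prod_{k\in J}z_{k,1}$, $J\subset\{0,\dots,h-1\}$, are orthonormal. One of them is at $L^2$ distance at least $2^{-1/2}$ from the span of the neurons and the constants. Its product with $(\rho/R)^h/2$ belongs to $\A$, so $\epsilon\ge2^{-3/2}(\rho/R)^h$.
\end{proof}

\noindent{\bf Robustness and its limits.} Theorem~\ref{upper} gives an asymptotic form to the two robustness properties observed in~\cite{GHLO14,GHLO}: any range of stable parameters works, and one draw serves all analytic tasks. The robustness experiments in~\cite{GHLO} use weighted sums of squares of single inputs. Theorem~\ref{lower} shows that, for general polynomial tasks, the size of the individual modules becomes a constraint as well.

Our constants are not optimized, and we make no claim about the array sizes at which the asymptotic regime begins. We do not treat continuous-time TDRs or large input gains. For $n\le3$, the threshold is located only between $N$ and $N+\lfloor3/n\rfloor$. Theorems~\ref{lower} and~\ref{general} involve the size of the readout, so they do not decide whether short modules with unrestricted weights are universal.

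\end{document}
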